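# Sharp Convergence Conditions for the Fixed-Point Operator in Variational Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in latent Gaussian models (LGM) requires optimizing a covariance matrix, and a fixed-point (FP) update with no step size does this well in practice. Sheth & Khardon (2016) proved, under monotonicity assumptions, that the update approaches either the optimum or a cycle of length two. We replace these assumptions by a scalar condition that is necessary and sufficient for convergence from every start, over all models built from powers of given log-concave sites with prior marginal variances at most $s$. For the Poisson and logistic likelihoods the threshold is exactly $s=8$. Beyond it we find the exact bound on the posterior variances that restores convergence, and the bound 2 works for every prior. Up to the threshold 8, each FP step also increases the variational bound, and interleaving FP with mean updates reaches the joint optimum. For $s<8$ and exact mean updates, convergence is linear at a rate that depends on $s$ alone.

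## 1 INTRODUCTION

Gaussian processes (GP), sparse GP and Bayesian generalized linear models are all instances of the extended LGM

$$w\sim\mathcal N(\mu,\Sigma),\qquad f_i|w\sim\mathcal N(a_i+d_i^Tw,\;c_i),\qquad p(\text{data}|f)=\prod_{i=1}^n\phi_i(f_i),\tag{1}$$

where $w\in\mathbb R^d$, $\Sigma\succ0$ and $c_i\ge0$. The variational method approximates the posterior of $w$ by the Gaussian $\mathcal N(\boldsymbol m,V)$ that maximizes the variational lower bound (VLB) on the evidence (Opper & Archambeau, 2009; Challis & Barber, 2013). Stationarity in $V$ has the form $V=T(V)$, and the FP method iterates this equation. It was used by Honkela et al. (2010) and Sheth et al. (2015), and it is the covariance step of non-conjugate variational message passing (Knowles & Minka, 2011).

The closest analysis is that of Sheth & Khardon (2016). It holds $\boldsymbol m$ fixed, starts at $\Sigma$, and assumes that the expected curvature $\gamma(m,v)$ of each site is non-negative and monotone in the marginal variance $v$. Non-increasing curvature gives convergence, and non-decreasing curvature gives convergence or a cycle of length two. As we note below, the first case contains only Gaussian sites and neither case contains the logistic likelihood. Their theorem thus does not guarantee convergence for any non-conjugate likelihood, and they ask for more general conditions. Arridge et al. (2018) prove a monotonicity result of the same type for Poisson data.

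FP is a natural gradient step of size one. Recent guarantees for natural gradients in non-conjugate models concern small steps or modified updates (Kumar et al., 2025; Sun et al., 2025). For general smooth, strongly log-concave targets with affine-invariant condition number $\kappa_{\rm aff}$, Lai & Chen (2026) use the step $1/(2\kappa_{\rm aff})$ and obtain $O(\kappa_{\rm aff}^2\log(1/\varepsilon))$ iterations. Even with bounded prior variances, $\kappa_{\rm aff}$ can grow linearly in $n$ for logistic sites, and it is infinite for Poisson sites.

We prove three results about the unmodified operator. The first is a necessary and sufficient condition for convergence at a fixed mean, with the best contraction factor. The second is a sharp condition on the posterior variances, which applies when the prior is diffuse. The third shows that FP is an ascent method, and proves global convergence when the mean and covariance are updated in turn. It rests on a log-determinant inequality that reduces the matrix problem to one scalar inequality per site.

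## 2 THE FIXED POINT OPERATOR

Let $\psi_i=-\log\phi_i$ be continuous, with $|\psi_i(f)|\le Ke^{K|f|}$ for some $K$. Write $Z$ for a standard normal variable or vector. Replacing $\psi_i$ by $E\,\psi_i(\cdot+\sqrt{c_i}Z)$ and $c_i$ by 0 leaves the VLB unchanged, so we take $c_i=0$. We drop sites with $d_i=0$ and absorb sites with affine $\psi_i$ into $\mu$.

The variational marginal of $f_i$ has mean $m_i=a_i+d_i^T\boldsymbol m$ and variance $v_i=d_i^TVd_i$. Define

$$U_i(m,v)=E\,\psi_i(m+\sqrt vZ),\qquad \gamma_i=2\,\partial_vU_i=\partial_m^2U_i .$$

For positive definite $V,W$, let $\Delta(V,W)=\operatorname{tr}(W^{-1}V)-\log\det(W^{-1}V)-d$. This is positive unless $V=W$. We minimize $F=-\text{VLB}$, where

$$F(\boldsymbol m,V)=\sum_iU_i(m_i,v_i)+\tfrac12(\boldsymbol m-\mu)^T\Sigma^{-1}(\boldsymbol m-\mu)+\tfrac12\Delta(V,\Sigma).\tag{2}$$

With $D_i=d_id_i^T$, the FP operator at mean $\boldsymbol m$ is

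$$T(V)=C\big(\gamma_1(m_1,v_1),\dots,\gamma_n(m_n,v_n)\big),\qquad C(\lambda)=\Big(\Sigma^{-1}+\sum_i\lambda_iD_i\Big)^{-1}.\tag{3}$$

Differentiating (2) gives $\nabla_VF=\frac12(T(V)^{-1}-V^{-1})$ and $\nabla^2_{\boldsymbol m}F=T(V)^{-1}$.

Throughout, $s<\infty$ is an upper bound on the prior variances $d_i^T\Sigma d_i$. In a GP or sparse GP one can take the largest diagonal entry of the kernel matrix. We use the functions

$$r(v)=\frac1v-\frac1s,\qquad h_i(m,v)=v\Big(1-\frac vs\Big)\,\partial_v\log\gamma_i(m,v).\tag{4}$$

For $0<v<s$, the function $h_i$ is the derivative of $\log\gamma_i$ with respect to the increasing coordinate $\xi=-\log r(v)$.

## 3 ANALYSIS

We keep Condition 1 of Sheth & Khardon (2016). Their Conditions 2a and 2b say that $\gamma$ is respectively non-decreasing or non-increasing in $v$, for all $m$. We replace both by Condition 3.

**Condition 1:** $\gamma(m,v)\ge0$ for all $m$ and $v$.

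**Condition 3 (at $m$):** $h(m,v)\le1$ for $0<v<s$. Equivalently, $(1/v-1/s)\,\gamma(m,v)$ is non-increasing on $(0,s)$.

Since $U(\cdot,v)\to\psi$ as $v\to0$, Condition 1 holds exactly when $\psi$ is convex. It cannot be dropped. If $\psi$ is not convex, then $\gamma(m,v)<0$ for some $m$ and some $v<s$, and in dimension one enough copies of the site make $T(v)$ negative.

Note also that $\partial_v\gamma=\frac12\partial_m^2\gamma$. Under Conditions 1 and 2b, $\gamma(\cdot,v)$ is therefore concave and non-negative, hence constant, and the site is Gaussian. Condition 2a makes $\gamma(\cdot,v)$ convex, which excludes bounded non-constant curvature such as that of the logistic site.

We assume Condition 1 from now on. Then $\psi''$ is a non-zero positive measure of at most exponential growth, and

$$\gamma(m,v)=(2\pi v)^{-1/2}\int e^{-(f-m)^2/(2v)}\,\psi''(df).$$

So $\gamma$ is positive and analytic in $v$, and $\sqrt v\,\gamma$ is non-decreasing in $v$. It follows that

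$$h(m,v)\ge-\tfrac12\qquad(0<v<s).\tag{5}$$

We first relate fixed points to optima. The proof uses convexity in a square root of $V$ (Challis & Barber, 2013), in the spirit of the transport arguments of Lambert et al. (2022).

**Proposition 1** *(1) For each $\boldsymbol m$, $T$ has exactly one fixed point $V^*$, the unique minimizer of $F(\boldsymbol m,\cdot)$. (2) $F$ has compact sublevel sets and a unique minimizer. (3) With $g=\nabla_{\boldsymbol m}F(\boldsymbol m,V)$,*

$$F(\boldsymbol m,V)-\min F\le\Delta(V,T(V))+\tfrac12g^T\Sigma g.\tag{6}$$

**Proof:** Jensen's inequality gives $U_i(m,v)\ge\psi_i(m)$, and $\psi_i$ has an affine lower bound. By (2) the sublevel sets are compact. Minimizers therefore exist, and they are stationary.

Given $V,V'\succ0$, put $L=V^{1/2}$, $A=(L^{-1}V'L^{-1})^{1/2}$ and $W=L\,T(V)^{-1}L$. Then $V'=(LA)(LA)^T$. Up to a constant, $F$ equals $E\,\Psi(\boldsymbol m+LZ)-\log\det L$, where

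$$\Psi(w)=\sum_i\psi_i(a_i+d_i^Tw)+\tfrac12(w-\mu)^T\Sigma^{-1}(w-\mu).$$

The expectation is strongly convex in $(\boldsymbol m,L)$ over all square matrices $L$, and its gradient in $L$ is $T(V)^{-1}L$. Its tangent inequality gives

$$\begin{aligned}F(\boldsymbol m+x,V')-F(\boldsymbol m,V)&\ge g^Tx+\tfrac12x^T\Sigma^{-1}x+\operatorname{tr}(W(A-I))-\log\det A\\&\ge g^Tx+\tfrac12x^T\Sigma^{-1}x-\Delta(V,T(V)).\end{aligned}$$

The first inequality is strict if $V'\ne V$. The second uses $\operatorname{tr}(WA)-\log\det(WA)\ge d$. Taking $x=0$ at a fixed point proves (1). Taking $(\boldsymbol m,V)$ stationary proves uniqueness in (2). Minimizing over $x$ proves (3). ■

Write $t_i(\lambda)=d_i^TC(\lambda)d_i$ and $r_i(\lambda)=r(t_i(\lambda))$. Inequalities between vectors are coordinatewise.

**Lemma 1** *If $\lambda>0$ then $r_i(\lambda)>0$. If also $b\lambda\le\lambda'\le a\lambda$ with $0<b\le1\le a$, then $b\,r_i(\lambda)\le r_i(\lambda')\le a\,r_i(\lambda)$.*

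**Proof:** For $Q\succ0$ we have $1/(d_i^TQ^{-1}d_i)=\min\{z^TQz:d_i^Tz=1\}$. Hence

$$r_i(\lambda)=\min_{d_i^Tz=1}\Big[\Big(z^T\Sigma^{-1}z-\frac1s\Big)+\sum_j\lambda_j(d_j^Tz)^2\Big].$$

The first term is non-negative because $d_i^T\Sigma d_i\le s$, and the sum is at least $\lambda_i$. Replacing $\lambda$ by $\lambda'$ multiplies the bracket by a factor in $[b,a]$. ■

**Theorem 1** *(1) Fix $\boldsymbol m$ and suppose that each site satisfies Condition 3 at $m_i$. Then $V_k=T^k(V_0)$ converges to $V^*$ for every $V_0\succ0$. Moreover, $\theta=\max_i\sup_{0<v<s}|h_i(m_i,v)|$ is at most 1, and*

$$e^{-\theta^k\rho_0}V^*\preceq V_{k+1}\preceq e^{\theta^k\rho_0}V^*,\qquad \rho_0=\max_i\Big|\log\frac{\gamma_i(m_i,d_i^TV_0d_i)}{\gamma_i(m_i,d_i^TV^*d_i)}\Big|.\tag{7}$$

*(2) Suppose that a site $\phi$ has $h(m,v)>1$ for some $m$ and some $v<s$. Then there is a model, with all sites equal to one positive power of $\phi$, in which $T$ has a cycle of length two. Its prior variances are $s$, its marginal means are $m$, and its marginal variances at $V^*$ are at most $v$. The mean is optimal at both points of the cycle. If $\gamma(m,v)<r(v)$, the power can be taken to be 1.*

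**Proof:** (1) Let $\lambda_i^k=\gamma_i(m_i,d_i^TV_kd_i)$, and define $\lambda^*$ from $V^*$ in the same way. Then $V_{k+1}=C(\lambda^k)$ and $\lambda^{k+1}=S(\lambda^k)$, where $S_i(\lambda)=\gamma_i(m_i,t_i(\lambda))$. Also $S(\lambda^*)=\lambda^*$.

Put $\rho(\lambda)=\max_i|\log(\lambda_i/\lambda_i^*)|$. By Lemma 1, the $\xi$ coordinates of $t_i(\lambda)$ and $t_i(\lambda^*)$ differ by at most $\rho(\lambda)$. Integrating $h_i$ between them gives $\rho(S(\lambda))\le\theta\rho(\lambda)$, which implies (7). Condition 3 and (5) give $\theta\le1$.

It remains to prove convergence when $\theta=1$. The function $h_i(m_i,\cdot)$ is analytic on $(0,\infty)$ and vanishes at $s$, so it equals 1 only at isolated points. Together with (5), this gives $\rho(S(\lambda))<\rho(\lambda)$ for $\lambda\ne\lambda^*$. The iterates stay in the compact set $\{\rho\le\rho_0\}$, and $\rho(\lambda^k)$ is non-increasing. Any limit point $\bar\lambda$ therefore has $\rho(S(\bar\lambda))=\rho(\bar\lambda)$, so $\bar\lambda=\lambda^*$.

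(2) Let $\omega=r(v)/\gamma(m,v)$. For an even $d$ and any $n>d$, take the harmonic frame

$$d_j=\sqrt{2/d}\,\big(\cos(2\pi jl/n),\ \sin(2\pi jl/n)\big)_{l=1,\dots,d/2},\qquad j=1,\dots,n.$$

These unit vectors satisfy $\sum_jd_j=0$ and $\sum_jD_j=(n/d)I$. Set $\mu=0$, $\Sigma=sI$, $a_j=m$ and $\phi_j=\phi^{\omega d/n}$. At $\boldsymbol m=0$ and $V=xI$ we have $\nabla_{\boldsymbol m}F=0$, so this mean is optimal. Furthermore,

$$T(xI)=\tau(x)I,\qquad\tau(x)=\big(1/s+\omega\gamma(m,x)\big)^{-1}.$$

Now $\tau(v)=v$ and $\tau'(v)=-h(m,v)<-1$. Thus $\tau(\tau(x))>x$ just to the right of $v$, whereas $\tau(\tau(s))<s$. So $\tau\circ\tau$ fixes some $x\in(v,s)$. By Proposition 1, $\tau(x)\ne x$, which gives the cycle.

Finally, suppose that $\omega>1$. By (5), $r/\gamma$ is strictly decreasing in $v$. Lowering $v$ slightly keeps $h>1$ and makes $\omega$ rational. We can then choose $n/d=\omega$, and the power is 1. ■

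Condition 3 is therefore necessary and sufficient for any family of sites closed under powers. The identity $\tau'(v)=-h(m,v)$ holds for every $v<s$, so the factor $\theta$ in (7) cannot be improved over such a family.

Contraction in the largest log-ratio of weights is the method of Cohen & Peng (2015) for Lewis weights, extended to general losses by Jambulapati et al. (2024). Their range $p<4$ corresponds formally to $\gamma\propto v^{p/2-1}$ and $s=\infty$. The coordinate $\xi$ is what accounts exactly for the prior.

### 3.1 Diffuse Priors

With informative data, the posterior variances can be small although $s$ is large. To use this we need a bound that is uniform in the mean.

**Condition 4:** for a constant $\beta\ge0$, $\partial_v\gamma_i(m,v)\le\beta\gamma_i(m,v)$ for all $i$, $m$ and $v$.

This condition is preserved by the removal of $c_i$ in Section 2, which only shifts $v$. It gives $h_i\le\beta v(1-v/s)$, so it implies Condition 3 when $\beta s\le4$.

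**Theorem 2** *Fix $\boldsymbol m$ and assume Condition 4. Suppose that $d_i^TV^*d_i\le u\le s$ for all $i$, and that*

$$\beta\,v(1-v/s)\le1\quad\text{for all }0<v\le u.\tag{8}$$

*Then FP converges to $V^*$ from every $V_0\succ0$. In particular, this holds for every prior if $\beta\max_id_i^TV^*d_i\le1$.*

The iterates may leave the range in (8), so the operator need not be a contraction.

**Proof:** If $u\ge s/2$ then $\beta s\le4$, and Theorem 1 applies. Otherwise let $\nu=1-2u/s>0$.

Regard $v$ as a function of $\xi$. Then $v'=v(1-v/s)$ and $(\log v')'=1-2v/s$, so $\log v'$ is concave. Its tangent at $\xi_u=-\log r(u)$, together with (8), gives $\beta v'(\xi)\le e^{\nu(\xi-\xi_u)}$ for all $\xi$.

Let $\xi_i^*\le\xi_u$ be the coordinate of $d_i^TV^*d_i$, and put $G_i(y)=\log\big(\gamma_i(m_i,v(\xi_i^*+y))/\lambda_i^*\big)$. By the last bound and (5),

$$G_i(0)=0,\qquad-\tfrac12\le G_i'(y)\le e^{\nu y}.$$

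Let $A_k,B_k\ge0$ be the smallest numbers with $e^{-B_k}\lambda^*\le\lambda^k\le e^{A_k}\lambda^*$. By Lemma 1, $\log(\lambda_i^{k+1}/\lambda_i^*)=G_i(y_i)$ for some $y_i\in[-A_k,B_k]$. Integrating the bounds on $G_i'$ gives

$$A_{k+1}\le\max\Big\{\frac{A_k}2,\ \frac{e^{\nu B_k}-1}\nu\Big\},\qquad B_{k+1}\le\max\Big\{\frac{B_k}2,\ \frac{1-e^{-\nu A_k}}\nu\Big\}.$$

The second recursion bounds $B_k$, and the first then bounds $A_k$. Their upper limits $A$ and $B$ satisfy $\nu A\le e^{\nu B}-1$ and $\nu B\le1-e^{-\nu A}$. Hence

$$\log(1+\nu A)\le\nu B\le1-e^{-\nu A}.$$

For $x>0$ we have $1/(1+x)>e^{-x}$, and so $\log(1+x)>1-e^{-x}$. Thus $A=B=0$. ■

### 3.2 Ascent and Joint Convergence

The fastest variant in the experiments of Sheth & Khardon (2016) changes the mean after every FP step. This moves $V^*$, so the arguments above do not apply. We show instead that $F$ itself decreases. The main tool is the following lemma.

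**Lemma 2** *Let $\lambda>0$, $t_i=t_i(\lambda)$ and $r_i=r_i(\lambda)$. For every $0\prec V\preceq\Sigma$,*

$$\Delta(V,C(\lambda))\ge\sum_i\frac{\lambda_i}{r_i}\Big(\frac{v_i}{t_i}-1-\log\frac{v_i}{t_i}\Big).\tag{9}$$

**Proof:** Let $\Phi(\lambda)=-\log\det C(\lambda)$, so that $\partial\Phi/\partial\lambda_i=t_i(\lambda)$. Write $x\lambda$ for the coordinatewise product. We first show that for all $x\ge0$,

$$\Phi(x\lambda)-\Phi(\lambda)\ge\sum_i\lambda_i\int_1^{x_i}\frac{dy}{1/s+yr_i}=\sum_i\frac{\lambda_i}{r_i}\log\frac{1/s+x_ir_i}{1/s+r_i}.\tag{10}$$

By continuity we may assume $x>0$. For $z\ge1$, let $x_i(z)$ be the point of $[1/z,z]$ nearest to $x_i$. This piecewise smooth path starts at the all-ones vector and reaches $x$ at a finite $z$. By Lemma 1,

$$r_i/z\le r_i(x(z)\lambda)\le zr_i.$$

A coordinate that is increasing has $x_i(z)=z$, so $t_i(x(z)\lambda)\ge1/(1/s+x_i(z)r_i)$. A coordinate that is decreasing has $x_i(z)=1/z$, and the reverse inequality holds. In all cases,

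$$x_i'(z)\,t_i(x(z)\lambda)\ge\frac{x_i'(z)}{1/s+x_i(z)r_i}.$$

Multiplying by $\lambda_i$, summing over $i$ and integrating over $z$ proves (10).

Now choose $x_i=r(v_i)/r_i\ge0$, so that $1/s+x_ir_i=1/v_i$. By the definition of $\Delta$,

$$\Delta(V,C(\lambda))=\Delta(V,C(x\lambda))+\sum_i\lambda_i(1-x_i)v_i+\Phi(x\lambda)-\Phi(\lambda).$$

The first term is non-negative. In the second, $(1-x_i)v_i=(v_i/t_i-1)/r_i$. By (10), the last difference is at least $\sum_i(\lambda_i/r_i)\log(t_i/v_i)$. ■

For $s=\infty$, (10) is the known convexity of $\Phi$ in $\log\lambda$, which underlies monotonicity proofs in optimal design (Yu, 2010). We need the version with finite $s$ to reach the exact threshold.

The *joint iteration* starts at any $\boldsymbol m_0$ and any $0\prec V_0\preceq\Sigma$. The restriction on $V_0$ is harmless, since every output of $T$ satisfies it. Round $k$ has two steps:

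1. Compute $\boldsymbol m_{k+1}$ by minimizing $F(\cdot,V_k)$ exactly, or by one Newton step from $\boldsymbol m_k$ with backtracking line search.
2. Set $V_{k+1}=T(V_k)$ at the mean $\boldsymbol m_{k+1}$, without damping.

Let $\varepsilon_k=F(\boldsymbol m_k,V_k)-\min F$.

**Theorem 3** *Assume Condition 4 and one of the following, each of which defines a constant $\kappa\le1$:*

*(a) $\beta s\le4$, with $\kappa=(1-e^{-\beta s})/(1-e^{-4})$;*

*(b) all marginal variances along the run are at most $u$, where $\beta u\le1$, with $\kappa=\beta u$.*

*Then: (1) Each FP step lowers $F$ by at least $\frac{1-\kappa}2\Delta(V_k,V_{k+1})$, and lowers it strictly unless $V_{k+1}=V_k$. (2) The joint iteration converges to the global optimum, and $\varepsilon_k$ decays geometrically if $\kappa<1$. (3) With exact mean steps,*

$$\varepsilon_k\le\Big(\frac{1+\kappa}2\Big)^k\varepsilon_0.\tag{11}$$

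**Proof:** Consider an FP step from $V\preceq\Sigma$, and suppress the mean. Let $\lambda_i=\gamma_i(v_i)$ and $t_i=t_i(\lambda)<s$. Substituting $\Sigma^{-1}=T(V)^{-1}-\sum_i\lambda_iD_i$ in (2) gives

$$2F(V)-2F(T(V))=\Delta(V,T(V))-\sum_iR_i,\qquad R_i=\int_{t_i}^{v_i}\big(\lambda_i-\gamma_i(x)\big)\,dx.\tag{12}$$

Condition 4 gives $\gamma_i(x)\ge\lambda_ie^{-\beta(v_i-x)}$ for $x\le v_i$, and the reverse inequality for $x\ge v_i$. For either order of $t_i$ and $v_i$, therefore,

$$R_i\le\lambda_i\int_0^{v_i-t_i}(1-e^{-\beta y})\,dy.$$

The $i$th term on the right of (9) equals

$$\lambda_i\int_0^{v_i-t_i}p_i(y)\,dy,\qquad p_i(y)=\frac{sy}{(s-t_i)(t_i+y)}.$$

Both integrands have the sign of $y$. We claim that on the range of integration

$$|1-e^{-\beta y}|\le\kappa\,|p_i(y)|,\tag{13}$$

with strict inequality for $y\ne0$ when $\kappa=1$.

In case (a), note that $|y|<s$ and $(s-t_i)(t_i+y)\le(s+y)^2/4$. For $y\ne0$,

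$$|p_i(y)|\ge\frac{4s|y|}{(s+y)^2}=\Big|1-\Big(\frac{s-y}{s+y}\Big)^2\Big|=\big|1-e^{-4\operatorname{artanh}(y/s)}\big|>\big|1-e^{-4y/s}\big|.$$

Put $z=e^{-4y/s}>e^{-4}$, so that $e^{-\beta y}=z^{\beta s/4}$. The ratio $(1-z^{\beta s/4})/(1-z)$ is a chord slope of a concave function, so it is non-increasing in $z$. It is thus at most its value $\kappa$ at $z=e^{-4}$, which proves (13).

In case (b), both $t_i$ and $t_i+y$ lie in $(0,u]$. For $y>0$ we have $1-e^{-\beta y}\le\beta y\le\kappa y/(t_i+y)$. For $y<0$,

$$e^{\beta|y|}-1\le\frac{\beta|y|}{1-\beta|y|}\le\frac{\kappa|y|}{u-|y|}\le\frac{\kappa|y|}{t_i+y}.$$

Since $s/(s-t_i)>1$, the claim follows again.

By (13) and Lemma 2, $\sum_iR_i\le\kappa\Delta(V,T(V))$, and (12) gives the stated decrease. If $\kappa=1$ and some $v_i\ne t_i$, this inequality is strict. If all $v_i=t_i$, every $R_i$ vanishes and the decrease is $\frac12\Delta(V,T(V))$. This proves (1).

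Let $\delta_k$ and $\delta_k'$ be the decreases of $F$ in the two steps of round $k$, and let $g_k=\nabla_{\boldsymbol m}F(\boldsymbol m_{k+1},V_k)$. We next show that for a constant $K'$ independent of $k$,

$$\tfrac12g_k^T\Sigma g_k\le K'\delta_k.\tag{14}$$

For exact steps $K'=0$. For Newton steps, the run stays in a compact sublevel set, on which $\Sigma^{-1}\preceq\nabla^2_{\boldsymbol m}F\preceq M\Sigma^{-1}$ for some $M$. We use two standard consequences of these bounds (Boyd & Vandenberghe, 2004, §9.1.2 and §9.5.3). At a point with gradient $g$, the suboptimality in $\boldsymbol m$ lies between $g^T\Sigma g/(2M)$ and $g^T\Sigma g/2$. A backtracking Newton step from that point gains at least $c\,g^T\Sigma g$, where $c>0$ depends only on $M$ and the line search parameters. Taking $g$ to be the gradient before the step, we get $g_k^T\Sigma g_k\le Mg^T\Sigma g\le M\delta_k/c$, which is (14).

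Suppose $\kappa<1$. Apply (6) at $(\boldsymbol m_{k+1},V_k)$, and then use part (1) and (14):

$$\varepsilon_k\le(1+K')\delta_k+\frac2{1-\kappa}\delta_k'\le\max\Big\{1+K',\frac2{1-\kappa}\Big\}(\varepsilon_k-\varepsilon_{k+1}).$$

This gives geometric decay, and it gives (11) when $K'=0$.

Suppose $\kappa=1$. Since $F$ is bounded below, $\delta_k$ and $\delta'_k$ tend to zero. At a limit point $(\boldsymbol m,V)$ of $(\boldsymbol m_{k+1},V_k)$, the mean gradient vanishes by (14), and $F(\boldsymbol m,T(V))=F(\boldsymbol m,V)$ by continuity. The bounds on $V$ and $T(V)$ used in part (1) pass to the limit, so $T(V)=V$. By (6) the limit point is optimal, and hence $\varepsilon_k\to0$.

In both cases, compactness and uniqueness of the optimum give convergence of the iterates. ■

### 3.3 Discussion: FP and Natural Gradients

In the model of Theorem 1(2), the curvature of $F$ along $V=xI$ at the optimum is $1+h$ times the Fisher information. Condition 3 is thus the usual stability requirement that step size times curvature be at most 2. Theorem 1 shows that this local scalar requirement already gives global convergence in every dimension.

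The rate (11) does not involve $n$, $d$, the data or a condition number. It is not a like-for-like comparison with the bound of Lai & Chen (2026), which covers targets without the structure (1) and uses one preconditioned gradient step for the mean. Our explicit rate assumes that the convex problem in $\boldsymbol m$ is solved in each round. With a single Newton step, our rate also depends on $M$.

## 4 APPLICATION TO STANDARD LIKELIHOODS

**Corollary 1** *Consider any one of the Poisson, exponential, stochastic volatility and logistic likelihoods, with no powers of the sites allowed.*

*(1) FP at a fixed mean converges from every start, in every model with prior variances at most $s$, if and only if $s\le8$. The same holds for the joint iteration. In (7) one has $\theta\le s/8$.*

*(2) For $s>8$, FP at a fixed mean converges from every start, in every such model with $\max_id_i^TV^*d_i\le u$, if and only if $u\le\frac12\big(s-\sqrt{s^2-8s}\big)$. This bound decreases from 4 to 2 as $s$ grows.*

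**Proof:** With the log link, the Poisson and exponential sites have $\gamma=e^{m+v/2}$ and $\gamma=ye^{m+v/2}$. The volatility site, a centered normal density with variance $e^f$, has $\gamma=\frac12y^2e^{-m+v/2}$. In these cases $\partial_v\log\gamma=\frac12$.

The logistic site has $0<\psi''\le\frac14$ and $\psi''''=\psi''(1-6\psi'')$. Since $\partial_v\gamma=\frac12E\,\psi''''$, we get $|\partial_v\log\gamma|\le\frac12$. So Condition 4 holds with $\beta=\frac12$ in all four cases, and sufficiency follows from Theorems 1–3.

If either bound is violated, there is an admissible $v$ with $v(1-v/s)>2$. For the first three sites, $h(m,v)>1$ for every $m$, and we choose $m$ so that $\gamma(m,v)<r(v)$. For the logistic site, $e^{-f}\psi''(f)$ and $e^{-f}\psi''''(f)$ are bounded and tend to 1 as $f\to-\infty$. Dominated convergence gives $\gamma\to0$ and $\partial_v\log\gamma\to\frac12$ as $m\to-\infty$, so both inequalities again hold for some $m$.

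Theorem 1(2) now gives a cycle with power 1. Neither kind of mean step moves the mean along this cycle, so it is also a cycle of the joint iteration. ■

For example, take logistic GP classification with a kernel of unit variance. By (11), each round with an exact mean step multiplies the optimality gap by at most $0.71$, for any inputs, labels and sample size.

**Remark 1** *For general log-concave sites, cycles need not have length two.* The Laplace site $\psi(f)=|f-y|/b$ has $\gamma=(2/b)\,\mathcal N(y|m,v)$. Take $d=1$, $w\sim\mathcal N(0,2)$, and two observations $y=\pm\sqrt{2/N}$ of $f=w$, with $b=4/(N\sqrt{2\pi})$. By symmetry the mean 0 is always optimal, and

$$T(x)=\big(\tfrac12+Nx^{-1/2}e^{-1/(Nx)}\big)^{-1}.$$

As $N\to\infty$ we have $T(1)\sim1/N$, $T^2(1)\sim eN^{-3/2}$ and $T^3(1)\to2$. For large $N$, therefore, $T^3(1)>1>T(1)>T^2(1)$. A continuous self-map of an interval with such an orbit has periodic points of every period (Li & Yorke, 1975, Theorem 1).

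## 5 CONCLUSIONS

For families of sites closed under powers, log-concavity and monotonicity of $(1/v-1/s)\gamma(m,v)$ are exactly what the undamped FP update needs in order to converge in every model. For Poisson and logistic sites, a prior variance of 8 is the common threshold for convergence at a fixed mean, monotone ascent and joint convergence.

Two questions remain open. Our joint result uses Condition 4, and we do not know whether Condition 3 at every mean is enough. Also, our counterexamples are worst cases. It would be useful to identify properties of a design that explain why FP succeeds in practice with Laplace and Student's t sites.
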